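# A Square-Root Law for Enclosing All Solutions of a Split Variational Inclusion Problem in a Compact Symmetric Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the cost of approximating the entire solution set of a split variational inclusion problem. Let $Q$ be a compact symmetric convex subset of the ball of radius $R$ in a real Hilbert space, let $0<\varepsilon\le R$, and let $N(Q,\varepsilon)$ be the covering number of $Q$. The task is to find a set that contains every solution in $Q$ and consists of points with residual at most $\varepsilon$. When the linear operator has norm at most one, the optimal number of resolvent calls lies between $c(\varepsilon/R)N(Q,C\varepsilon)^{1/2}$ and $C(R/\varepsilon)^4N(Q,c\varepsilon)^{1/2}$, with absolute constants $c,C$. The upper bound is attained by a self-adaptive method whose starting points are fixed in advance. The lower bound allows randomization. If one Lipschitz demicontractive constraint is added and $Q$ is infinite-dimensional, exhaustive search becomes optimal, up to constant factors in the cost and in $\varepsilon$. The main tool is a dimension-free form of Milman's ellipsoid theorem.

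**Keywords:** split variational inclusion; entire solution set; self-adaptive algorithm; demicontractive mapping; metric entropy; Hilbert spaces

**MSC:** 47J25; 65K15; 52A23; 52A27; 68Q25

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, $m_i:H_i\to2^{H_i}$ maximal monotone operators, and $B:H_1\to H_2$ a bounded linear operator. The Split Variational Inclusion Problem (SVIP) [1] asks for $a^*\in H_1$ with
$$0\in m_1(a^*),\qquad 0\in m_2(Ba^*).\tag{1}$$
It is often coupled with constraints given by multivalued mappings:
$$a^*\in S_ia^*,\qquad i=1,\dots,r.\tag{2}$$
We write $\Gamma$ for the solution set of (1) and (2), allowing $r=0$. We fix $\lambda>0$ and put $J_i=(I+\lambda m_i)^{-1}$.

Byrne et al. [2] proved weak convergence to a solution of (1) for the iteration
$$a_{n+1}=J_1\big(a_n-\tau B^*(I-J_2)Ba_n\big).$$
Tang [3] chose $\tau$ self-adaptively. Ngwepe, Jolaoso, Aphane and Adenekan [4] combined this stepsize with inertia and with the viscosity scheme of Marino and Xu [5]. For demicontractive $S_i$, their main theorem states strong convergence to the point $p\in\Gamma$ satisfying
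$$\langle (D-\xi g)p,\,p-a\rangle\le0\qquad\forall a\in\Gamma,\tag{3}$$
where $D$ is strongly positive and $g$ is a contraction.

In [4, Remark 3(iv)] they single out a further goal: to approximate the *entire* set $\Gamma$ by choosing the starting points well. Their theorem does not give this, because the point in (3) is independent of the start. One can vary $g$ instead. If $\xi g\equiv Du$, then $p$ is the projection of $u$ onto $\Gamma$ in the metric of $D$. This raises three questions. Which $u$ and $D$ should be used? When can each run be stopped? Could another method be substantially cheaper?

To make these questions precise, define
$$\operatorname{res}(a)=\Big(\|a-J_1a\|^2+\|Ba-J_2Ba\|^2+\sum_{i=1}^r d(a,S_ia)^2\Big)^{1/2}.$$
Given a search region $Q\subset H_1$, we call $K$ an *$\varepsilon$-enclosure* if
$$\Gamma\cap Q\subseteq K\subseteq\{a:\operatorname{res}(a)\le\varepsilon\}.$$
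Thus $K$ misses no solution in $Q$, and all its points are approximate solutions. If the residual is Lipschitz, exhaustive search over a net of $Q$ produces an enclosure. In contrast, the complexity results in [6–8] concern a single solution. The enumeration of all fixed points has been studied for isotone maps on finite lattices [9].

The closest earlier results come from convex geometry. Dudley [10] and Bronshtein and Ivanov [11] approximated any convex subset of the unit ball of $\mathbb R^d$ by a polytope with $O_d(\varepsilon^{-(d-1)/2})$ facets or vertices. Affine-invariant and volume-sensitive refinements appear in [12,13]. These bounds depend on the ambient dimension and take the convex set as given. Here the dimension may be infinite, and a point with a small residual may be far from $\Gamma$.

We answer the three questions for every compact symmetric convex $Q$, without assuming an error bound. For (1) with $\|B\|\le1$, the number of calls needed is the square root of the covering number of $Q$, up to a fixed power of $R/\varepsilon$ and constant factors in $\varepsilon$ (Theorem 3). For infinite-dimensional $Q$, one demicontractive constraint removes the square root (Theorem 4). Both bounds in Theorem 3 follow from a structure theorem for convex sets in Hilbert space (Theorem 1), which we have not found in the literature.

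## 2. Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. The closed unit ball is $\mathbb B$. A set $A$ is *symmetric* if $A=-A$, and $A^\circ$ is its polar. We write $N(A,A')$ for the least number of translates of $A'$ that cover $A$, and put
$$N(A,t)=N(A,t\mathbb B),\qquad h(A,t)=\log N(A,t).$$
For a finite-dimensional subspace $V$, the orthogonal projection of $A$ onto $V^\perp$ is denoted by $A/V$. **Throughout, $Q\subseteq R\mathbb B\subset H_1$ is nonempty, compact, symmetric and convex.**

The centered Gaussian measure with covariance $\Lambda$ is $\gamma_\Lambda$. We write $\gamma=\gamma_I$, and $\gamma_F$ for the standard Gaussian measure on a subspace $F$. Relative entropy is denoted by $\mathrm{KL}$. We use the following known results.

**Lemma 1.** *Let $A\subset\mathbb R^n$ be a symmetric convex body.*

(i) (Milman [14].) *There is a centered ellipsoid $E$ with $N(A,E)\le e^{Cn}$ and $N(E,A)\le e^{Cn}$.*

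(ii) (Artstein, Milman and Szarek [15].) *We have $\log N(\mathbb B,CA^\circ)\le C\,h(A,1)$ and $h(A,C)\le C\log N(\mathbb B,A^\circ)$.*

(iii) (Shift and Anderson inequalities; see [16].) *We have $e^{-\|x\|^2/2}\gamma(A)\le\gamma(x+A)\le\gamma(A)$. If $0\le\Lambda\le\Lambda'$, then $\gamma_{\Lambda'}(A)\le\gamma_\Lambda(A)$.*

(iv) (Brascamp and Lieb [17].) *If $\Lambda>0$ and $X$ has law $\gamma_\Lambda$ conditioned on $A$, then $\operatorname{Var}f(X)\le\mathbb E\langle\Lambda\nabla f(X),\nabla f(X)\rangle$ for smooth $f$.*

(v) (Ball and Nguyen [18], after a linear change of variables.) *There is an absolute $c_0\in(0,1)$ with the following property. Let $X$ be centered and log-concave with covariance $\Lambda>0$, and suppose that $\operatorname{Var}f(X)\le2\,\mathbb E\langle\Lambda\nabla f(X),\nabla f(X)\rangle$ for smooth $f$. If $X'$ is an independent copy of $X$, then*
$$\mathrm{KL}\big((X+X')/\sqrt2\,\big|\,\gamma_\Lambda\big)\le(1-c_0)\,\mathrm{KL}(X\,|\,\gamma_\Lambda).$$

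The role of the dimension will be played by the nonincreasing function
$$\kappa(t)=\log N\big(Q,\tfrac14Q+\tfrac t2\mathbb B\big).$$
For a finite-dimensional ellipsoid $E$ with semiaxes $\sigma_j$, put $\ell(E,s)=\sum_j\log_+(\sigma_j/s)$.

**Lemma 2.**

(i) *We have $\ell(E,s)\le h(E,s)\le\ell(E,s)+(\log 3)\dim E$. The upper bound can be attained with centers in $E$.*

(ii) *For every $V$ and every $s\ge t$, we have $h(Q/V,s)\le h(Q/V,2s)+\kappa(t)$.*

(iii) *For every integer $l\ge1$, we have $h(Q,t)+l\kappa(t)\le h(Q,32^{-l}t)$.*

**Proof.** (i) For the lower bound, project onto the axes longer than $s$ and compare volumes. For the upper bound, take a maximal subset of $E$ with mutual distances greater than $s$. In the span of $E$, the balls of radius $s/2$ about its points are disjoint and lie in the ellipsoid with semiaxes $\frac32\max\{\sigma_j,s\}$.

(ii) The set $Q/V$ is covered by $e^{\kappa(t)}$ translates of $\frac14(Q/V)+\frac s2\mathbb B$. The set $\frac14(Q/V)$ is covered by $N(Q/V,2s)$ balls of radius $s/2$.

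(iii) We use Ruzsa's covering argument. Choose a maximal family $x_i\in Q$ whose differences lie outside $\frac14Q+\frac t2\mathbb B$. Choose a maximal family $y_j\in\frac18Q$ with mutual distances greater than $t/2$. These families have at least $e^{\kappa(t)}$ and $N(Q,4t)$ members, respectively. The sums $x_i+y_j\in\frac98Q$ have mutual distances greater than $t/2$, so there are at most $N(Q,t/8)$ of them. Hence
$$\kappa(t)\le h(Q,t/8)-h(Q,4t).$$
Apply this at the scales $t/(4\cdot32^i)$, $0\le i<l$, add, and use the monotonicity of $\kappa$. $\square$

As in [4], each $S_i$ has nonempty closed bounded values, satisfies $S_iq=\{q\}$ at its fixed points, and is $k$-demicontractive for some $k\in[0,1)$. The last condition means that
$$\mathcal H(S_ia,S_iq)^2\le\|a-q\|^2+k\,d(a,S_ia)^2\qquad\forall a\in H_1,\ q\in\operatorname{Fix}(S_i),$$
where $\mathcal H$ is the Hausdorff metric.

One *call* at $a$ returns $J_1a$, $J_2Ba$ and arbitrary points $\chi_i\in S_ia$. From these we form
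$$\begin{aligned}\rho^2&=\|a-J_1a\|^2+\|Ba-J_2Ba\|^2+\sum_i\|a-\chi_i\|^2,\\ v&=a-J_1a+B^*(Ba-J_2Ba)+\frac2{1-k}\sum_i(a-\chi_i).\end{aligned}\tag{4}$$
Put $L=\big(1+\|B\|^2+4r(1-k)^{-2}\big)^{1/2}$.

**Lemma 3.**

(i) *We have $\operatorname{res}(a)\le\rho$, $\|v\|\le L\rho$, and $\langle v,a-q\rangle\ge\rho^2$ for all $q\in\Gamma$.*

(ii) *Suppose that $r=0$ or that the $S_i$ are single-valued and nonexpansive. Then $\operatorname{res}$ is $L$-Lipschitz. If $\operatorname{res}\le\delta$ on a set $X$ of diameter at most $\Delta$, then $\operatorname{res}\le\delta+\sqrt{L\Delta\delta}$ on $\operatorname{conv}X$.*

**Proof.** (i) The first inequality is clear, and the second is Cauchy–Schwarz. Demicontractivity and $S_iq=\{q\}$ give
$$2\langle a-\chi_i,a-q\rangle\ge(1-k)\|a-\chi_i\|^2.$$
Together with the firm nonexpansiveness of $I-J_1$ and $I-J_2$, this gives the third.

(ii) In the product space, put
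$$\Phi a=(a-J_1a,\ Ba-J_2Ba,\ a-S_1a,\dots,a-S_ra),\qquad Ma=(a,Ba,2a,\dots,2a).$$
Then $\operatorname{res}(a)=\|\Phi a\|$, $\|M\|\le L$, and $\|\Phi x-\Phi z\|^2\le\langle\Phi x-\Phi z,M(x-z)\rangle$. In particular, $\Phi$ is $L$-Lipschitz. For a convex combination $z=\sum\mu_jx_j$ of points of $X$,
$$\sum_j\mu_j\|\Phi x_j-\Phi z\|^2\le\sum_j\mu_j\langle\Phi x_j,M(x_j-z)\rangle\le L\Delta\delta.$$
So some $\Phi x_j$ lies within $\sqrt{L\Delta\delta}$ of $\Phi z$. $\square$

## 3. Main Results

Let $0<t\le R$. The algorithm uses a self-adjoint operator $\Sigma$ with $tI\le\Sigma\le RI$, and finite sets $Y\subseteq Q$ and $Z\subseteq\Sigma^{1/2}\mathbb B$, subject to the following conditions:

- (C1) $Q\subseteq Y+11\,\Sigma\mathbb B$;
- (C2) $\Sigma^{1/2}\mathbb B\subseteq Z+2\sqrt t\,\mathbb B$;
- (C3) $|Y|\,|Z|\le N(Q,c_1t)^{1/2}$.

Here $c_1\in(0,1)$ is an absolute constant. Lemma 7 shows that such data always exist. Put $D=\Sigma^{-1}$ and $\|x\|_D^2=\langle Dx,x\rangle$.

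---

**Algorithm 1** Self-adaptive method with many starting points.

**Step 0:** Choose $\delta>0$. Set $X=\emptyset$ and $U=Y+12\,\Sigma^{1/2}Z$. For each $u\in U$, run Steps 1 and 2 from $a_0=u$ and $n=0$.

**Step 1:** Compute $\rho_n$ and $v_n$ at $a_n$ by (4). If $\rho_n\le\delta$, add $a_n$ to $X$ and end this run.

**Step 2:** Set
$$C_n=\{z:\langle v_n,a_n-z\rangle\ge\rho_n^2\},\qquad W_n=\{z:\langle D(u-a_n),z-a_n\rangle\le0\}.$$
Let $a_{n+1}$ minimize $\|z-u\|_D$ over $C_n\cap W_n$. If this set is empty, or if $\|a_{n+1}-u\|_D>25\sqrt R$, abandon the run. Otherwise increase $n$ by one and return to Step 1.

**Output:** $X$ and $K=\operatorname{conv}X+144\,t\,\mathbb B$.

---

**Remark 1.** Step 2 is Haugazeau's step (see [19]) in the metric of $D$. It has the form
$$a_{n+1}=u+\theta_n(a_n-u)-\tau_n\Sigma v_n,$$
where $\theta_n,\tau_n\ge0$ are the multipliers of the two constraints. It needs neither $\|B\|$ nor a line search. The idea of projecting a net of points onto a convex set comes from [10,11].

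### 3.1. Choice of the Starting Points

We first show that most of the entropy of a convex set, at a coarser scale, can be removed by discarding few directions. The extremal problem in the next proof is a penalized version of Bobkov's maximal Gaussian measure position [20].

**Lemma 4.** *Let $A\subset\mathbb R^n$ be a symmetric convex body with $\gamma(A)\ge e^{-\alpha}$, and let $l\ge1$ be an integer. There is a subspace $F$ of codimension at most $C\alpha/l$ such that $\gamma_F(4^lA\cap F)\ge e^{-C\alpha/l}$.*

**Proof.** For $j\ge0$, define
$$\Psi_j=\min_{0<\Lambda\le I}\Big\{-\log\gamma_\Lambda(2^jA)-\tfrac14\log\det\Lambda\Big\}.$$
Both terms are nonnegative, and the second tends to infinity as $\Lambda$ degenerates. Hence a minimizer $\Lambda_j$ exists. Clearly $\Psi_0\le\alpha$. Put $\alpha_j=-\log\gamma_{\Lambda_j}(2^jA)$.

Fix $j$. Let $X$ have law $\gamma_{\Lambda_j}$ conditioned on $2^jA$, and let $\Lambda'$ be its covariance. As a function of $M=\Lambda^{-1}\ge I$, the objective equals, up to an additive constant,
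$$-\log\int_{2^jA}e^{-\langle Mx,x\rangle/2}\,dx-\tfrac14\log\det M.$$
Every direction $w\otimes w$ is feasible. The derivative in that direction at the minimizer is $\frac12\langle\Lambda'w,w\rangle-\frac14\langle\Lambda_jw,w\rangle$, and it must be nonnegative. Therefore
$$\Lambda_j\le2\Lambda'.\tag{5}$$
By (5) and Lemma 1(iv), we may apply Lemma 1(v) to $X$. Among centered Gaussians, the one with the same covariance is closest to $X$ in relative entropy. Thus
$$\mathrm{KL}(X\,|\,\gamma_{\Lambda'})\le\mathrm{KL}(X\,|\,\gamma_{\Lambda_j})=\alpha_j.$$
The vector $(X+X')/\sqrt2$ takes values in $\sqrt2\,2^jA$. By Jensen's inequality, its relative entropy with respect to $\gamma_{\Lambda'}$ is at least $-\log\gamma_{\Lambda'}(\sqrt2\,2^jA)$. Using (5) and Lemma 1(iii), we obtain
$$\gamma_{\Lambda_j}(2^{j+1}A)\ge\gamma_{2\Lambda'}(2^{j+1}A)=\gamma_{\Lambda'}(\sqrt2\,2^jA)\ge e^{-(1-c_0)\alpha_j}.$$
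It follows that $\Psi_{j+1}\le\Psi_j-c_0\alpha_j$.

Consequently, some $j<l$ has $\alpha_j\le\alpha/(c_0l)$. For this $j$ we also have $-\log\det\Lambda_j\le4\alpha$. So at most $4\alpha/(l\log4)$ eigenvalues of $\Lambda_j$ are smaller than $4^{-l}$. Let $F$ be spanned by the remaining eigenvectors. Then $4^{-l}P_F\le\Lambda_j$, and Lemma 1(iii) gives $\gamma_F(2^{l+j}A\cap F)\ge e^{-\alpha_j}$. $\square$

Estimate (6) in the next proof is a version of the geometric lemma of Milman and Szarek [21], proved here by Maurey's sampling method. The passage from Gaussian measure to covering numbers is Talagrand's argument for the dual Sudakov inequality [22].

**Lemma 5.** *There is an absolute $T_0\ge2$ with the following property. If $T\ge T_0$, the set $A\subseteq T\mathbb B$ is compact, symmetric and convex, and $\alpha=h(A,1)$, then some subspace $V$ satisfies*
$$\dim V\le\frac{C\alpha}{\log T},\qquad h\big(A/V,\tfrac12\sqrt T\big)\le\frac{C\alpha}{\log T}.$$

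**Proof.** We may assume $A\not\subseteq2\mathbb B$, so $\alpha\ge\log2$. Choose a symmetric $2$-net $\mathcal N\subseteq A$ with at most $2e^\alpha$ points. Let $\Pi=\operatorname{conv}\mathcal N$. We work in the span of $\Pi$, where $G$ denotes a standard Gaussian vector. We first prove that
$$\mathbb E\sup_{y\in\Pi\cap\mathbb B}\langle y,G\rangle\le C\sqrt\alpha\,\log T.\tag{6}$$

Round the midpoint of each pair of points of $\mathcal N$ to a nearest point of $\mathcal N$. The rounding errors form a set $\mathcal E\subseteq2\mathbb B$ with at most $|\mathcal N|^2$ elements. By repeated pairing, any average of $2^p$ points of $\mathcal N$ belongs to $\mathcal N+p\operatorname{conv}\mathcal E$.

Take $p=\lceil2\log_2T\rceil$. A point $y\in\Pi\cap\mathbb B$ is the mean of a probability distribution on $\mathcal N$. The average $\bar y$ of $2^p$ independent samples satisfies $\mathbb E\|\bar y\|\le1+T2^{-p/2}\le2$. Write $\bar y=z+w$ with $z\in\mathcal N$ and $w\in p\operatorname{conv}\mathcal E$. Then $\mathbb E\|z\|\le2+2p$ and $y=\mathbb Ez+\mathbb Ew$. Hence, for every vector $x$,
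$$\langle y,x\rangle\le(2+2p)\max_{z\in\mathcal N\setminus\{0\}}\frac{|\langle z,x\rangle|}{\|z\|}+p\max_{w\in\mathcal E}|\langle w,x\rangle|.$$
For $x=G$, both maxima have expectation at most $C\sqrt\alpha$. This proves (6).

Since $(\Pi\cap\mathbb B)^\circ\subseteq\Pi^\circ+\mathbb B$, Markov's inequality gives
$$\gamma\big(C\sqrt\alpha\,(\log T)(\Pi^\circ+\mathbb B)\big)\ge\tfrac12.$$
By Lemma 1(ii), the set $\Pi^\circ+\mathbb B$ is covered by $e^{C\alpha}$ translates of $C\Pi^\circ$. Lemma 1(iii) then yields
$$\gamma\big(C\sqrt\alpha\,(\log T)\,\Pi^\circ\big)\ge e^{-C\alpha}.$$
Apply Lemma 4 with $l=\lfloor\frac18\log_2T\rfloor$. With $\beta=C\alpha/\log T$, we obtain a subspace $F$ of codimension at most $\beta$ such that
$$\gamma_F(A')\ge e^{-\beta},\qquad A'=CT^{1/4}\sqrt\alpha\,(\log T)\,(\Pi^\circ\cap F).$$

Choose a maximal family of disjoint translates of $A'$ centered in $\sqrt\beta\,\mathbb B\cap F$. Each has measure at least $e^{-3\beta/2}$, by Lemma 1(iii). The corresponding translates of $2A'$ cover that ball. Thus
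$$\log N\big(\mathbb B\cap F,\ CT^{1/4}(\log T)^{3/2}(\Pi^\circ\cap F)\big)\le\tfrac32\beta.$$
Within $F$, the set $\Pi^\circ\cap F$ is the polar of $P_F\Pi$. So Lemma 1(ii) gives
$$h\big(P_F\Pi,\ CT^{1/4}(\log T)^{3/2}\big)\le C\beta.$$
Let $V$ be the orthogonal complement of $F$ in the span of $\Pi$. Then $A/V\subseteq P_F\Pi+2\mathbb B$, and the result follows when $T_0$ is large enough. $\square$

We remove the bound on the diameter by iterating over rapidly growing scales, a device also used in [15].

**Lemma 6.** *Let $A$ be compact, symmetric and convex, let $\alpha=h(A,1)$, and let $T\ge T_0$. There is a subspace $V$ with $\dim V\le C\alpha/\log T$ and $h(A/V,T)\le C\alpha/\log T$.*

**Proof.** Put $s_j=T^{2^j}$. Choose $n$ with $A\subseteq s_n\mathbb B$, and set $V_n=\{0\}$. We construct $V_j$ by downward induction.

Given $V_{j+1}$, apply Lemma 5 inside $V_{j+1}^\perp$ to
$$A_j=(A/V_{j+1})\cap s_{j+1}\mathbb B,$$
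which has $h(A_j,1)\le\alpha$. Add the resulting subspace to $V_{j+1}$ to obtain $V_j$. The dimension increases by at most $C\alpha/\log s_{j+1}$.

The intersection of $A/V_{j+1}$ with any ball of radius $s_{j+1}$ lies in a translate of $2A_j$. Therefore
$$h(A/V_j,s_j)\le h(A/V_{j+1},s_{j+1})+\frac{C\alpha}{\log s_{j+1}}.$$
Since $\sum_{j\ge0}1/\log s_{j+1}=1/\log T$, the subspace $V_0$ has both properties. $\square$

We can now replace the ambient dimension in Milman's theorem by $\kappa(t)$.

**Theorem 1.** *For every compact symmetric convex subset $Q$ of a real Hilbert space and every $t>0$, there is a centered finite-dimensional ellipsoid $E$ such that*
$$\dim E\le C\kappa(t),\qquad\log N(Q,E+2t\mathbb B)\le C\kappa(t),\qquad\log N(E,Q+t\mathbb B)\le C\kappa(t).$$

**Proof.** By scaling, assume $t=1$, and write $\kappa=\kappa(1)$. If $\kappa=0$, comparison of diameters gives $Q\subseteq\frac23\mathbb B$, and $E=\{0\}$ works. So assume $\kappa\ge\log2$.

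*Step 1: from a subspace to an ellipsoid.* Suppose that $\dim V\le\beta$ and $h(Q/V,T)\le\beta$. We claim that some ellipsoid $E\subset V$ satisfies
$$\log N(Q,E+2T\mathbb B)\le C\beta,\qquad\log N(E,Q+T\mathbb B)\le C\beta.\tag{7}$$
Let $Q_V=V\cap(Q+T\mathbb B)$. If the projections of $x,x'\in Q$ onto $V^\perp$ lie in one ball of radius $T$, then $(x-x')/2\in Q_V+T\mathbb B$. Hence $Q$ is covered by $e^\beta$ translates of $2Q_V+2T\mathbb B$. Apply Lemma 1(i) to $Q_V$ and use $N(2E,E)\le5^{\dim V}$. This proves (7).

*Step 2: an extremal subspace.* Put $p=\lceil\kappa/\log2\rceil$ and
$$\alpha=\min\{h(Q/V,1):\dim V\le p\}.$$
The minimum is attained because covering numbers are integers. It suffices to prove $\alpha\le C\kappa$, since Step 1 with $T=1$ then gives the theorem.

Let $V$ be a minimizer and let $T\ge T_0$. Apply Lemma 6 to $Q/V$ inside $V^\perp$, and add the resulting subspace to $V$. Step 1 gives an ellipsoid $E$ satisfying (7) and $\dim E\le\beta$, where
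$$\beta=p+\frac{C\alpha}{\log T}.$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be its semiaxes, followed by zeros. Put $s=\max\{\sigma_{p+1},2T\}$. By (7) and Lemma 2(i),(ii),
$$\begin{aligned}\ell(E,2T)&\le h(Q,T)+C\beta\\&\le h(Q,2s)+\kappa\log_2\frac s{2T}+3\kappa+C\beta\\&\le\ell(E,s)+p\log\frac s{2T}+C\beta.\end{aligned}$$
On the other hand, the choice of $s$ gives
$$\ell(E,2T)=\ell(E,s)+p\log\frac s{2T}+\sum_{j>p}\log_+\frac{\sigma_j}{2T}.$$
The last sum is therefore at most $C\beta$.

Let $V'$ be the span of the first $p$ axes of $E$, or of all its axes if there are fewer. Lemma 2(i) gives $h(E/V',2T)\le C\beta$, and then (7) gives $h(Q/V',4T)\le C\beta$. By the definition of $\alpha$ and Lemma 2(ii),
$$\alpha\le h(Q/V',1)\le\kappa\lceil\log_2(4T)\rceil+C\beta\le C\kappa\log T+\frac{C\alpha}{\log T}.$$
The constants do not depend on $T$. Choose an absolute $T\ge T_0$ with $C/\log T\le\frac12$. Then $\alpha\le C\kappa$. $\square$

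**Lemma 7.** *There is an absolute $c_1\in(0,1)$ such that, for every $Q$ and every $0<t\le R$, data $\Sigma,Y,Z$ satisfying* (C1)–(C3) *exist.*

**Proof.** Take $E$ from Theorem 1, with span $V$ and semiaxes $\sigma_j$. Let $\Sigma$ have the eigenvalue
$$\tilde\sigma_j=\min\{R,\max\{\sigma_j,t\}\}$$
on the $j$th axis, and let $\Sigma=tI$ on $V^\perp$.

Suppose that $x,y\in Q$ lie in the same translate of $E+2t\mathbb B$. Then $x-y=z+w$ with $z\in2E$, $\|w\|\le4t$, and hence $\|z\|\le6R$. Since $\tilde\sigma_j^{-2}\le\sigma_j^{-2}+R^{-2}$,
$$\|\Sigma^{-1}(x-y)\|\le\sqrt{4+36}+4\le11.$$
Choosing one point of $Q$ in each translate of a minimal cover gives (C1), with $\log|Y|\le C\kappa(t)$.

Let $Z$ be the $\sqrt t$-net of the ellipsoid $V\cap\Sigma^{1/2}\mathbb B$ supplied by Lemma 2(i). Then (C2) holds, and
$$\log|Z|\le\tfrac12\ell(E,t)+C\kappa(t)\le\tfrac12h(E,2t)+C\kappa(t)\le\tfrac12h(Q,t)+C\kappa(t).$$
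Thus $2\log(|Y||Z|)\le h(Q,t)+l\kappa(t)$ for an absolute integer $l\ge1$. Lemma 2(iii) gives (C3) with $c_1=32^{-l}$. $\square$

### 3.2. Convergence Analysis

**Theorem 2.** *Under the assumptions of Section 2 and* (C1)–(C3), *Algorithm 1 has the following properties.*

(i) *It uses at most $N(Q,c_1t)^{1/2}$ starting points and at most $1+625L^2R^2/\delta^2$ calls for each.*

(ii) *Every point of $X$ has residual at most $\delta$, and $\Gamma\cap Q\subseteq K$.*

(iii) *Suppose that $r=0$ or that the $S_i$ are single-valued and nonexpansive. If $0<\varepsilon\le R$, $t\le\varepsilon/(432L)$ and $\delta\le\varepsilon^2/(684LR)$, then $K$ is an $\varepsilon$-enclosure.*

**Proof.** (i) The number of starting points is bounded by (C3). Suppose that $\rho_n>\delta$ and that $a_{n+1}$ exists. Since $a_{n+1}\in C_n$, Lemma 3(i) gives $\|a_{n+1}-a_n\|\ge\delta/L$. Since $a_{n+1}\in W_n$ and $D\ge I/R$,
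$$\|a_{n+1}-u\|_D^2\ge\|a_n-u\|_D^2+\|a_{n+1}-a_n\|_D^2\ge\|a_n-u\|_D^2+\frac{\delta^2}{L^2R}.$$
Calls are made only while $\|a_n-u\|_D^2\le625R$. This proves (i).

(ii) The residual bound follows from Lemma 3(i), which also gives $\Gamma\subseteq C_n$. We have $W_0=H_1$, and the characterization of the projection gives $C_n\cap W_n\subseteq W_{n+1}$. By induction, $\Gamma\subseteq W_n$ throughout every run.

Fix $q\in\Gamma\cap Q$ and a unit vector $e$. By (C1), we have $q+\Sigma e\in Y+12\Sigma\mathbb B$. By (C2), some $u\in U$ satisfies
$$\|u-q-\Sigma e\|_D\le24\sqrt t.$$
In particular, $\|u-q\|_D\le25\sqrt R$. Since $q\in C_n\cap W_n$, the run from $u$ is never abandoned. It therefore ends at a point $x\in X$ with $\langle D(u-x),q-x\rangle\le0$. Hence
$$\|x-q\|_D^2\le\langle D(u-q),x-q\rangle\le\langle e,x-q\rangle+24\sqrt t\,\|x-q\|_D.\tag{8}$$
Completing the square gives $\langle e,q-x\rangle\le144t$. There is such an $x\in X$ for every unit vector $e$. By separation, $d(q,\operatorname{conv}X)\le144t$.

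(iii) Each $u\in U$ has norm at most $13R$, and each accepted point lies within $25R$ of its starting point. Thus $X$ has diameter at most $76R$. By Lemma 3(ii), the residual on $K$ is at most
$$\delta+\sqrt{76LR\delta}+144Lt\le\varepsilon.\qquad\square$$

The same argument gives a dimension-free counterpart of the Bronshtein–Ivanov theorem.

**Corollary 1.** *For $0<\varepsilon\le R$, every nonempty closed convex set $A\subseteq Q$ lies within Hausdorff distance $\varepsilon$ of the convex hull of at most $N(Q,c\varepsilon)^{1/2}$ of its points.*

**Proof.** Take $t=\varepsilon/144$, project each $u\in U$ onto $A$ in the metric of $D$, and use (8). $\square$

### 3.3. Optimality

Let $\operatorname{Comp}(Q,\varepsilon)$ be the least $n$ for which some algorithm, making at most $n$ calls, returns an $\varepsilon$-enclosure with probability at least $2/3$ for every solvable problem (1) with $\|B\|\le1$. The algorithm knows $Q$ and $B$. It may be adaptive and randomized, and it may query anywhere in $H_1$.

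**Lemma 8.** *For $0<\varepsilon\le R$, there are $x_1,\dots,x_p\in Q$ and $e_1,\dots,e_p\in\mathbb B$, with $p\ge c(\varepsilon/R)N(Q,C\varepsilon)^{1/2}$, such that*
$$\langle e_i,x_i-x_j\rangle>4\varepsilon\qquad(i\ne j).\tag{9}$$

**Proof.** Put $s=176\varepsilon$ and $t=4s/c_1^2$, so that $2\sqrt{st}=c_1t$. If $t>R$, then $N(Q,t)=1$ and one point suffices. Otherwise take the data of Lemma 7.

Choose a maximal set $\mathcal P\subseteq Q$ with mutual $D$-distances greater than $\sqrt s$. By (C2),
$$Q\subseteq\mathcal P+\sqrt s\,\Sigma^{1/2}\mathbb B\subseteq\mathcal P+\sqrt s\,Z+c_1t\,\mathbb B.$$
Thus $|\mathcal P||Z|\ge N(Q,c_1t)$, and (C3) gives $|\mathcal P|/|Y|\ge N(Q,c_1t)^{1/2}$.

By (C1), there is $y\in Y$ such that at least $N(Q,c_1t)^{1/2}$ points $x\in\mathcal P$ satisfy $\|D(x-y)\|\le11$. These points have $\|x-y\|_D^2\le22R$. Divide $[0,22R]$ into at most $45R/s$ intervals of length at most $s/2$. Keep the points $x_i$ for which $\|x_i-y\|_D^2$ lies in the most populated interval. There are at least $\frac{s}{45R}N(Q,t)^{1/2}$ of them. For $i\ne j$,
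$$2\langle D(x_i-y),x_i-x_j\rangle=\|x_i-x_j\|_D^2+\|x_i-y\|_D^2-\|x_j-y\|_D^2>\frac s2.$$
So (9) holds with $e_i=D(x_i-y)/11$. $\square$

We now reach the square-root law.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all real Hilbert spaces $H_1\ne\{0\}$ and $H_2$, every nonempty compact symmetric convex $Q\subseteq R\mathbb B$, and every $0<\varepsilon\le R$,*
$$c\,\frac\varepsilon R\,\sqrt{N(Q,C\varepsilon)}\ \le\ \operatorname{Comp}(Q,\varepsilon)\ \le\ C\Big(\frac R\varepsilon\Big)^4\sqrt{N(Q,c\varepsilon)}.$$
*The upper bound is attained deterministically. The lower bound holds already when $m_2=0$ and $m_1$ is a normal cone operator.*

**Proof.** The upper bound is Theorem 2 with $L\le\sqrt2$.

For the lower bound, let $m_2=0$ and let $m_1$ be the normal cone operator of a closed convex set $A$. Then $\Gamma=A$, $J_1=P_A$ and $\operatorname{res}(a)=d(a,A)$. At least one call is needed, since $0$ must belong to the enclosure for some choices of $A$ and must not for others. We may therefore assume $p\ge2$ in Lemma 8. Define
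$$A_0=\operatorname{conv}\Big\{\frac{x_j+x_l}2:j\ne l\Big\},\qquad A_i=\operatorname{conv}(A_0\cup\{x_i\}).$$
By (9), we have $d(x_i,A_0)>2\varepsilon$. Hence an enclosure must exclude $x_i$ when $A=A_0$ and contain $x_i$ when $A=A_i$.

Say that a query $a$ *detects* $i$ if $P_{A_i}a\ne P_{A_0}a$. With $z=P_{A_0}a$, this is equivalent to $\langle a-z,x_i-z\rangle>0$. No query detects two indices, because their midpoint belongs to $A_0$.

Run the algorithm on $A_0$ and on $A_i$ with the same random seed. The two runs agree until $i$ is detected. The probabilities that their outputs contain $x_i$ differ by at least $1/3$. So the run on $A_0$ detects $i$ with probability at least $1/3$. Summing over $i$ gives $n\ge p/3$. $\square$

Next, add one constraint (2) in which $S_1$ is single-valued, $3$-Lipschitz and $0$-demicontractive, with $I-S_1$ demiclosed at zero. Let $\operatorname{Comp}_{\rm dc}(Q,\varepsilon)$ be the corresponding complexity.

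**Theorem 4.** *If the span of $Q$ is infinite-dimensional, then for every $\varepsilon>0$,*
$$\tfrac14\big(N(Q,8\varepsilon)-1\big)\le\operatorname{Comp}_{\rm dc}(Q,\varepsilon)\le N(Q,\varepsilon/10).$$

**Proof.** In this class the residual is $5$-Lipschitz. Cover $Q$ by balls of radius $\varepsilon/10$, and keep those whose centers have residual at most $\varepsilon/2$. Their union is an enclosure.

For the lower bound, take $m_1=0$ and $m_2=0$, and fix an algorithm making at most $n$ calls. Choose $q_0,\dots,q_p\in\frac12Q$ with mutual distances greater than $4\varepsilon$ and with $p+1\ge N(Q,8\varepsilon)$. Choose $w\in\frac12Q$ outside their span. Let $e$ be a unit vector orthogonal to every $q_i$, with $\langle w,e\rangle>0$. We call $\langle a,e\rangle$ the *height* of $a$.

*The reference problem.* For each $\eta\in(0,\langle w,e\rangle)$, there is a strictly increasing $1$-Lipschitz function $\phi:\mathbb R\to\mathbb R$ such that
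$$\phi(\eta)=0,\qquad\phi(s)\in\mathbb Q+\mathbb Qs\quad\text{for all }s.$$
To construct it, choose rationals $s_j$ decreasing strictly to $\eta$, and rational values $\phi(s_j)\le s_j-s_{j+1}$ decreasing strictly to zero. Interpolate linearly, continue with slope one beyond $s_1$, and proceed similarly to the left of $\eta$. Put
$$S^{(0)}a=a-\phi(\langle a,e\rangle)e.$$
This mapping is nonexpansive and fixes exactly the points of height $\eta$. These include
$$x_i=q_i+\frac{\eta}{\langle w,e\rangle}\,w\in Q.$$

Whatever $\eta$ is, each answer is determined by the query and a pair of rationals. For each finite list of such pairs, the height of the next query is a random variable depending only on the seed. These countably many variables have countably many atoms. Choose $\eta$ different from all the atoms; a similar device is used in [23]. Then, almost surely, no query on $S^{(0)}$ has height $\eta$. Hence, for some $0<\nu\le2\varepsilon$, the slab $|\langle a,e\rangle-\eta|<\nu$ is queried with probability at most $1/12$.

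*The perturbed problems.* For $1\le i\le p$, define $\pi(a)=P_{e^\perp}(a-x_0)$ and
$$\omega_i(a)=\max\{0,\ 2\varepsilon-\|a-x_i\|,\ \nu-|\langle a,e\rangle-\eta|\},$$
$$S^{(i)}a=S^{(0)}a-\omega_i(a)\,\frac{\pi(a)}{\max\{\|\pi(a)\|,2\varepsilon\}}.$$
The function $\omega_i$ is $1$-Lipschitz and at most $2\varepsilon$. The fraction has norm at most one and is $(2\varepsilon)^{-1}$-Lipschitz. So $S^{(i)}$ is $3$-Lipschitz.

The mapping multiplies the components of $a-x_0$ along $e$ and in $e^\perp$ by factors in $[0,1]$. Thus $\|S^{(i)}a-x_0\|\le\|a-x_0\|$. Suppose that $a_j-S^{(i)}a_j\to0$. Then the heights of $a_j$ tend to $\eta$, so eventually $\omega_i(a_j)\ge\nu/2$, and therefore $\pi(a_j)\to0$. Hence $a_j\to x_0$. This shows that $\operatorname{Fix}(S^{(i)})=\{x_0\}$ and that $S^{(i)}$ belongs to the class.

An enclosure must contain $x_i$ for $S^{(0)}$. It must exclude $x_i$ for $S^{(i)}$, where the residual of $x_i$ is $2\varepsilon$. The two mappings agree outside the slab and the ball $x_i+2\varepsilon\mathbb B$. By the coupling used in Theorem 3, the run on $S^{(0)}$ queries that ball with probability at least $\frac13-\frac1{12}=\frac14$. The balls are disjoint, so $n\ge p/4$. $\square$

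**Corollary 2.** *Suppose that $Q$ is infinite-dimensional and that $h(Q,\varepsilon/2)/h(Q,\varepsilon)\to1$ as $\varepsilon\to0$. Then*
$$\operatorname{Comp}(Q,\varepsilon)=N(Q,\varepsilon)^{1/2+o(1)},\qquad\operatorname{Comp}_{\rm dc}(Q,\varepsilon)=N(Q,\varepsilon)^{1+o(1)}.$$

**Proof.** The set $Q$ contains a ball of every finite dimension, so $\log(R/\varepsilon)=o(h(Q,\varepsilon))$. Now apply Theorems 3 and 4. $\square$

**Remark 2.**

(i) The runs are stopped by a residual test. Their endpoints need not be close to the limits in (3), and no rate of strong convergence is used.

(ii) For multivalued demicontractive mappings, Theorem 2(ii) still produces approximate solutions whose convex hull nearly contains $\Gamma\cap Q$. The additional cost in Theorem 4 comes from requiring a small residual at every point of the enclosure.

(iii) If $h(Q,\varepsilon)$ grows like a power of $1/\varepsilon$, a constant factor in $\varepsilon$ absorbs the square root. The theorems then determine the order of the logarithm of each complexity, but do not separate the two.

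(iv) We count calls only. The data $\Sigma,Y,Z$ do not depend on the operators, but we give no efficient procedure for computing them for a general $Q$.

## 4. Illustrations

The following two examples are worked out analytically.

**Example 1.** Let $H_1=\mathbb R^d$ with $d\ge2$, and let $Q=\mathbb B$. In this case the gap in Theorem 3 can be reduced to a logarithm. For $0<\varepsilon\le1$,
$$c_d\,\varepsilon^{-(d-1)/2}\le\operatorname{Comp}(\mathbb B,\varepsilon)\le C_d\,\varepsilon^{-(d-1)/2}\log(2/\varepsilon).$$

For the lower bound, take a maximal set of unit vectors $x_i$ with mutual distances greater than $\sqrt{8\varepsilon}$. They satisfy (9) with $e_i=x_i$, so the proof of Theorem 3 applies.

For the upper bound, let $u$ range over an $\eta$-net of the sphere of radius $2$, and let $0<\delta\le1$. For each $u$, run the center-of-gravity method from the region $2\mathbb B$. At the current centroid $x$, compute (4) and cut the region as follows:

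- If $\rho>\delta$, keep the half-space $\langle v,z-x\rangle\le0$.
- If $\rho\le\delta$, record $x$ and keep the half-space $\langle x-u,z-x\rangle\le0$.

By Grünbaum's inequality [24], each cut removes at least one third of the volume. After $Cd\log(4/\delta)$ calls, the region therefore contains no ball of radius $\delta/2$.

Let $q\in\Gamma\cap\mathbb B$. By Lemma 3(i), cuts of the first kind preserve $q+\frac\delta2\mathbb B$. So a cut of the second kind removes a point of this ball. The point $x$ recorded at that cut satisfies $\|x-u\|\le\|q-u\|+\delta/2$, and hence
$$\|x-q\|^2\le2\langle u-q,x-q\rangle+4\delta.$$
Given a unit vector $e$, choose $u$ within $\eta$ of the point $q+\mu e$, $\mu\ge1$, on the sphere. As in (8), we get $\langle e,q-x\rangle\le\eta^2/2+2\delta$. Take $\eta^2=c\varepsilon$ and $\delta=c\varepsilon^2$. By Lemma 3(ii), the convex hull of the recorded points, enlarged by $\eta^2/2+2\delta$, is an enclosure.

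**Example 2.** Gaussian blurring, which is used in the imaging experiments of [4], gives a natural infinite-dimensional search region. On $L^2$ of the two-dimensional torus, let the blur multiply the Fourier coefficient with index $j\in\mathbb Z^2$ by $e^{-\alpha|j|^2}$, where $\alpha>0$. Let $Q$ be the image of the unit ball.

Only $O(\log(1/\varepsilon))$ semiaxes of $Q$ exceed $\varepsilon/2$. Truncating the others and using Lemma 2(i), we find
$$h(Q,\varepsilon)\sim\sum_{j\in\mathbb Z^2}\Big(\log\frac1\varepsilon-\alpha|j|^2\Big)_+\sim\frac\pi{2\alpha}\log^2\frac1\varepsilon.$$
Corollary 2 gives the exact leading terms
$$\log\operatorname{Comp}(Q,\varepsilon)\sim\frac\pi{4\alpha}\log^2\frac1\varepsilon,\qquad\log\operatorname{Comp}_{\rm dc}(Q,\varepsilon)\sim\frac\pi{2\alpha}\log^2\frac1\varepsilon.$$

## 5. Conclusions

The goal stated in [4], of approximating all solutions from suitable starting points, can be achieved on every compact symmetric convex search region. For the SVIP with $\|B\|\le1$, the optimal number of calls is the square root of the covering number, up to a fixed power of $R/\varepsilon$ and constant factors in the accuracy. Within these factors, adaptive or random choices of the starting points give no improvement. On infinite-dimensional regions, one Lipschitz demicontractive constraint raises the cost of an enclosure to that of exhaustive search. Finding the best powers of $R/\varepsilon$ in Theorem 3, and computing the starting points efficiently for general regions, remain open.
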